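# ON THE DEGREE OF A U-STATISTIC NEEDED FOR ADAPTIVE ESTIMATION OF THE INTEGRATED SQUARED DENSITY DERIVATIVE

Claude

*Autonomous unpublished manuscript*

Efromovich and Low studied estimation of the integral of the squared $k$th derivative of a periodic density in a Lipschitz class of unknown order $\beta$. They found that one $U$-statistic of degree two is efficient for every $\beta>2k+1/4$, and that a logarithmic penalty is unavoidable for smaller $\beta$. We ask how large the degree of a $U$-statistic must be if it is to pay only this penalty. The kernel is nonrandom but may depend on the sample size $n$.

We show that degree $n^{1/4-o(1)}$ is necessary and sufficient for optimal adaptation to all $\beta>k$, whatever the value of $k$. If root-$n$ accuracy is required on a smooth class, then on a given rougher class degree $D$ reduces the best root mean squared error by a factor of order $D^2$, until the optimal adaptive rate is reached. For bounded densities in a Sobolev ellipsoid, under a root-$n$ constraint at the uniform density, we find the exact factor below that point.

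*AMS subject classifications.* Primary 62G05; secondary 62C20, 41A17.

*Key words and phrases.* Functional estimation, adaptation, $U$-statistic, Chebyshev polynomial.

## 1. Introduction.

Let $X_1,\dots,X_n$ be independent observations from a density $f$ on $[0,1]$, extended periodically. For $\beta\ge0$ and $m=\lfloor\beta\rfloor$, let $\mathscr L(\beta)$ consist of the densities with $|f^{(m)}(x)-f^{(m)}(x')|\le|x-x'|^{\beta-m}$. These classes decrease in $\beta$, contain the uniform density $f_0$, and have all their members bounded by 2. Fix an integer $k\ge0$ and put

$$\theta_k(f)=\int_0^1[f^{(k)}(x)]^2dx,\qquad R(\hat\theta,\beta)=\sup_{f\in\mathscr L(\beta)}\big[E_f(\hat\theta-\theta_k(f))^2\big]^{1/2},\qquad \beta_k=2k+\tfrac14 .$$

Bickel and Ritov (1988) proved that for $\beta>\beta_k$ there are efficient estimators, meaning that

$$\lim_{n\to\infty}\sup_{f\in\mathscr L(\beta)}\big[nE_f(\hat\theta-\theta_k(f))^2-4\operatorname{Var}_f f^{(2k)}(X_1)\big]=0.\tag{1.1}$$

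For $k<\beta\le\beta_k$ the minimax rate of $R$ is $n^{-4(\beta-k)/(4\beta+1)}$. Efromovich and Low (1996a) observed that a single projection estimate, a $U$-statistic of degree two, satisfies (1.1) for all $\beta>\beta_k$. They also proved that such an estimator cannot improve, for $k<\beta<\beta_k$, on

$$R(\hat\theta,\beta)=O(\psi_n(\beta)),\qquad \psi_n(\beta)=\big(\sqrt{\ln n}/n\big)^{4(\beta-k)/(4\beta+1)}.\tag{1.2}$$

Adaptive procedures for this and related problems are given by Efromovich and Low (1996b), Laurent and Massart (2000), Laurent (2005), Klemelä (2006), Cai and Low (2006), Giné and Nickl (2008), Liu, Mukherjee, Robins and Tchetgen Tchetgen (2021) and Cleanthous, Georgiadis and Lepski (2024). All of them threshold, or select a tuning parameter from the data.

Could a $U$-statistic of higher degree do the same work, with no selection at all? For $2\le D\le n$, let $\mathscr U(D)$ be the class of estimators

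$$\hat\theta=\binom nD^{-1}\sum_{i_1<\dots<i_D}g(X_{i_1},\dots,X_{i_D}),$$

where $g$ is any nonrandom, symmetric, square-integrable kernel, which may depend on $n$. These classes increase with $D$. The class $\mathscr U(2)$ contains the projection estimate, and $\mathscr U(n)$ contains every symmetric estimator with finite variance under $f_0$.

In Section 2 we show, for $k\le\alpha<\beta_k$, that estimators in $\mathscr U(D_n)$ can satisfy (1.1) for all $\beta>\beta_k$ and (1.2) for all $\alpha<\beta<\beta_k$ if and only if

$$\liminf_{n\to\infty}\frac{\ln D_n}{\ln n}\ge\frac{\beta_k-\alpha}{4k+1}.\tag{1.3}$$

For $\alpha=k$ the right side is $1/4$. Thus the degree needed jumps from two to a power of $n$ as soon as the range of smoothness extends below $\beta_k$. We also determine, for every $D$, the order of the best risk on one rough class under a root-$n$ constraint on a smooth class. Section 3 gives the exact constant in a Sobolev version of that problem.

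The closest earlier work concerns degree two. Donoho and Nussbaum (1990) found optimal quadratic rules, and Cai and Low (2005) showed that quadratic rules can be suboptimal over sparse classes. Schramm and Wein (2022) study polynomial estimators of bounded degree in high-dimensional Bayesian problems. We know of no earlier determination of the degree needed for adaptation to smoothness.

Several of our tools are borrowed. Unbiased estimation of an approximating polynomial is the method of Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). The polynomial $H$ below is the majority amplifier used, for example, by Buhrman, Newman, Röhrig and de Wolf (2007), and Lemma 1 uses the norm of Bargmann (1961). The lower bound applies symmetrization and Markov's inequality, as in Nisan and Szegedy (1994), to the mixture of Ingster (1986).

Throughout, $c$ and $C$ are positive constants that do not depend on $n$, $D$, $f$ or the cutoffs. We write $\|\cdot\|_q$ for the $L_q$ norm of a random variable and $T_N$ for the Chebyshev polynomial of degree $N$.

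## 2. Main results.

We begin with the estimator. Let $\varphi_{2j-1}(x)=\sqrt2\sin 2\pi jx$, $\varphi_{2j}(x)=\sqrt2\cos2\pi jx$, $\lambda_j=2\pi\lceil j/2\rceil$ and $y_j=\lambda_j^kE_f\varphi_j(X_1)$. Parseval's identity and the classical bound for Fourier coefficients of Lipschitz functions give

$$\theta_k(f)=\delta(k)+\sum_{j\ge1}y_j^2,\qquad \sum_{v<j\le2v}y_j^2\le C_\beta v^{-2(\beta-k)}\quad(f\in\mathscr L(\beta),\ \beta\ge k),\tag{2.1}$$

where $\delta(0)=1$ and $\delta(k)=0$ otherwise.

For a polynomial $F$ in the $y_j$, let $U[F]$ be its unbiased $U$-statistic. It is obtained by evaluating the factors of each monomial at distinct observations and averaging, so it has the same degree as $F$. The projection estimate is $\tilde\theta_M=\delta(k)+U[\sum_{j\le M}y_j^2]$. We shall add to it a polynomial imitation of block thresholding. The noise level at frequency $v$ is

$$\sigma(v)=v^{2k+1/2}/n .$$

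Our first lemma bounds the risk of a $U$-statistic by that of a plug-in rule in complex Gaussian noise. Let $\zeta_1,\zeta_2,\dots$ be independent circular complex normal variables with $E|\zeta_j|^2=1$.

**LEMMA 1.** *Let $y\in\mathbb R^v$ be the mean of a bounded function $Y$ of $X_1$ whose covariance matrix is at most $(ns/e)I$, and put $\tau=|y|^2$. For every real polynomial $p$ of degree at most $n/2$ and every real $x$,*

$$E\big(U[p(|y|^2)]-x\big)^2\le E|p(z)-x|^2,\qquad z=(\sqrt\tau+\sqrt s\,\zeta_1)^2+s\sum_{j=2}^v\zeta_j^2 .$$

PROOF. Let $F(y)=p(\sum_jy_j^2)-x$ and $n^{(l)}=n(n-1)\cdots(n-l+1)$. Expanding each $Y_i$ about $y$ gives the Hoeffding decomposition

$$U[F]=\sum_{l\ge0}\frac1{l!\,n^{(l)}}\sum_{i_1,\dots,i_l\ \mathrm{distinct}}\nabla^lF(y)[Y_{i_1}-y,\dots,Y_{i_l}-y].$$

Its terms are orthogonal, and $n^{(l)}\ge(n/e)^l$. Hence, in the Hilbert–Schmidt norm,

$$EU[F]^2\le\sum_{l\ge0}\frac{(ns/e)^l}{l!\,n^{(l)}}|\nabla^lF(y)|^2\le\sum_{l\ge0}\frac{s^l}{l!}|\nabla^lF(y)|^2=E|F(y+\sqrt s\,\zeta)|^2 .$$

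The last equality holds because the monomials $\zeta^a$ are orthogonal, with $E|\zeta^a|^2=a!$. A real rotation taking $y$ to the first axis completes the proof. ∎

Since $f\le2$, for a block of $y_j$ with indices at most $2v$ we may take $s=2e\lambda_{2v}^{2k}/n$. Then $s\sqrt v\asymp\sigma(v)$.

We record some facts about $z$. Bernstein's inequality for subexponential variables gives

$$P\Big(\Big|\sum_{j\le v}\zeta_j^2\Big|>x\Big)\le4e^{-c\min(x^2/v,\,x)},\qquad \|z-\tau\|_4\le C(\sqrt{s\tau}+s\sqrt v).\tag{2.2}$$

For complex $a,b$, one square root of $a^2+b$ lies within $|b|^{1/2}$ of $a$. Thus $z=(\sqrt\tau+\xi)^2$ with

$$|\xi|\le\eta:=\sqrt s\,|\zeta_1|+\Big|s\sum_{j=2}^v\zeta_j^2\Big|^{1/2}.$$

For the same reason, any complex $z$ can be written in this form with $|\xi|\le|z-\tau|^{1/2}$.

We also need two classical inequalities; see DeVore and Lorentz (1993), Chapter 4. Let $P$ have degree at most $N$ and satisfy $|P|\le1$ on $[0,A]$, and put $B=A/N^2$. Markov's inequality states that $|P'(0)|\le2/B$. Bernstein's growth inequality states that $|P(Ax^2)|\le|x+\sqrt{x^2-1}|^{2N}$ for complex $x$, where the branch has modulus at least one. The logarithm of this modulus is at most $C|x-x_0|$ for $x_0$ in a compact subinterval of $(-1,1)$. Therefore

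$$\big|P\big((\sqrt\tau+\xi)^2\big)\big|\le\exp\big(C|\xi|/\sqrt B\big),\qquad 0\le\tau\le A/(1+\varepsilon),\tag{2.3}$$

where $C$ depends only on $\varepsilon>0$.

Given $A>0$ and integers $N,r\ge1$, put $B=A/N^2$ and define

$$w(z)=\frac{B}{2z}\Big[1-T_N\Big(1-\frac{2z}A\Big)\Big],\qquad H(x)=\frac{\int_0^x[4u(1-u)]^rdu}{\int_0^1[4u(1-u)]^rdu},\qquad p(z)=zH(1-w(z)).\tag{2.4}$$

Here $w$ is a polynomial of degree $N-1$ with $w(0)=1$. On $[0,A]$ it satisfies $0\le w\le1$ and $0\le zw(z)\le B$. Also $H(1-x)=1-H(x)$. The statistic $U[p(|y|^2)]$ has degree at most $(4r+2)N$. The next lemma shows that it behaves like thresholding at level $B$.

**LEMMA 2.** *There is an absolute constant $K$ with the following property. In the setting of Lemma 1, suppose that $\tau\le A/2$, $(4r+2)N\le n$ and $B\ge Ks(\sqrt{vr}+r)$. Then*

$$\big\|U[p(|y|^2)]-\tau\big\|_2\le C\min\big\{\tau+s\sqrt v\,e^{-r},\ B+\sqrt{s\tau}\big\}.\tag{2.5}$$

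PROOF. By Lemma 1 it suffices to bound $\|p(z)-\tau\|_2$. The denominator of $H$ is at least $2/(3\sqrt r)$. Thus, for complex $x$,

$$|H(x)|\le2\sqrt r\,|x|\,[4|x|(1+|x|)]^r,\qquad\text{and}\qquad |H(x)|\le2e^{-r}|x|\ \text{ if }|x|\le1/25.\tag{2.6}$$

Next let $x_0\in[0,1]$ and write $2x-1=a+ib$. If $|x-x_0|\le1/5$, then $a^2\le2$ and

$$|4x(1-x)|^2=(1-a^2)^2+2b^2(1+a^2)+b^4\le(1+3b^2)^2.$$

Otherwise we use $|4x(1-x)|\le1+(1+2|x-x_0|)^2$. In both cases $|4x(1-x)|\le1+49|x-x_0|^2$. Integrating $H'$ from $x_0$ to $x$ and using $\sqrt r\,|x-x_0|\le(1+|x-x_0|^2)^r$, we obtain

$$|H(x)|\le3(1+49|x-x_0|^2)^{2r}.\tag{2.7}$$

We now distinguish two cases according to the size of $\tau/B$. The absolute constants $K_1$ (large) and $c_1$ (small) are chosen first, and $K$ is chosen last.

Suppose that $\tau\le K_1B$, and put $\rho=|z-\tau|/B$. By (2.3), $|w(z)|\le e^{C\sqrt\rho}$. Schwarz's lemma then gives $|w(z)-w(\tau)|\le C\rho$ for $\rho\le1$. Applying (2.7) with $x_0=1-w(\tau)$ yields

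$$|H(1-w(z))|\le3\exp\{Cr\min(\rho^2,\rho)\}.$$

On the other hand, $z-\tau=2\sqrt{s\tau}\,\zeta_1+s\sum_{j\le v}\zeta_j^2$, so (2.2) gives

$$P(\rho>x)\le5\exp\{-cKr\min(x^2,x)\}.$$

For large $K$ it follows that $\|H(1-w(z))\|_8\le C$. Consequently $\|p(z)\|_2\le C\|z\|_4\le CB$, which proves (2.5) when $c_1B\le\tau\le K_1B$.

If $\tau<c_1B$, then on the event $\rho\le c_1$ we have $|z|\le2c_1B$. For small $c_1$ this implies $|1-w(z)|\le1/25$, and (2.6) applies. The complementary event has probability at most $5e^{-8r}$ for large $K$. Hölder's inequality gives $\|H(1-w(z))\|_4\le Ce^{-r}$. Thus $\|p(z)\|_2\le C(\tau+s\sqrt v)e^{-r}$, and (2.5) holds again.

Suppose now that $\tau>K_1B$. Write $p(z)-\tau=(z-\tau)-zH(w(z))$. By (2.3),

$$|w(z)|\le e^{C\eta/\sqrt B},\qquad |zw(z)|\le Be^{C\eta/\sqrt B}.$$

If $\eta\le\sqrt B$, then $|z|\ge(\sqrt{K_1}-1)^2B$, so $|w(z)|\le1/25$ for large $K_1$. Then (2.6) gives $|zH(w(z))|\le CB$. If $\eta>\sqrt B$, the first part of (2.6) gives $|zH(w(z))|\le B\exp(Cr\eta/\sqrt B)$. By (2.2),

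$$P(\eta>x\sqrt B)\le5e^{-cKrx^2},\qquad x\ge1.$$

Hence $\|zH(w(z))\|_2\le CB$ for large $K$. Together with (2.2), this bounds the error by $C(B+\sqrt{s\tau})$, which is at most $C\tau$. ∎

Fix $\alpha\ge k$, a cutoff $1\le M\le n^2$ and a degree $D$. Let $v_i=2^iM$, and let $J$ be the first index with $v_J\ge n^2$. For $0\le i<J$ put

$$\tau_i=\sum_{v_i<j\le2v_i}y_j^2,\qquad s_i=\frac{2e\lambda_{2v_i}^{2k}}n,\qquad A_i=2C_\alpha v_i^{-2(\alpha-k)},\qquad r_i=(2k+1)(i+1),$$

$$N_i=\Big\lfloor\min\Big\{\frac D{4r_i+2},\ \Big(\frac{A_i}{Ks_i(\sqrt{v_ir_i}+r_i)}\Big)^{1/2}\Big\}\Big\rfloor .$$

Let $p_i$ be the polynomial (2.4) with parameters $(A_i,N_i,r_i)$, and let $p_i=0$ if $N_i=0$. Our estimator is

$$\hat\theta_{M,D}=\tilde\theta_M+\sum_{i<J}U[p_i(\tau_i)]\ \in\ \mathscr U(D).$$

**PROPOSITION 1.** *For every $\beta\ge\alpha$ with $\beta>k$,*

$$R(\hat\theta_{M,D},\beta)\le C\Big[n^{-1/2}+\sigma(M)+\min\big\{M^{-2(\beta-k)},\ \Gamma D^{-2}M^{-2(\alpha-k)}+\psi_n(\beta)\big\}\Big],\tag{2.8}$$

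*where $\Gamma=1$ if $\alpha>k$ and $\Gamma=\ln^3n$ if $\alpha=k$. Moreover, uniformly over $\mathscr L(\beta)$,*

$$\|\hat\theta_{M,D}-\tilde\theta_M\|_2\le C[\sigma(M)+M^{-2(\beta-k)}].\tag{2.9}$$

PROOF. Let $\Delta_i=\|U[p_i(\tau_i)]-\tau_i\|_2$. Since $r_i\le Cv_i$, Lemma 2 and the choice of $N_i$ give

$$\Delta_i\le C[\tau_i+\sigma(v_i)e^{-r_i}],\qquad \Delta_i\le C\big[A_ir_i^2D^{-2}+\sigma(v_i)\sqrt{r_i}+\sqrt{s_i\tau_i}\big].\tag{2.10}$$

Both bounds remain true if $N_i=0$, because then $\Delta_i=\tau_i\le A_i\le C[A_ir_i^2D^{-2}+\sigma(v_i)\sqrt{r_i}]$. As $\sum_i\sigma(v_i)e^{-r_i}\le C\sigma(M)$, the first bound and (2.1) yield

$$\sum_i(\Delta_i+\tau_i)\le C[\sigma(M)+M^{-2(\beta-k)}].\tag{2.11}$$

This proves (2.9).

Let $u=(n/\sqrt{\ln n})^{2/(4\beta+1)}$, so that $u^{-2(\beta-k)}=\sigma(u)\sqrt{\ln n}=\psi_n(\beta)$. Put $\bar v=\max(M,u)$ and

$$Z=n^{-1/2}+\sigma(M)+\min\{M^{-2(\beta-k)},\psi_n(\beta)\}.$$

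Then $\bar v^{-2(\beta-k)}\le Z$ and $\sigma(\bar v)\le Z$. On a dyadic block at frequency $v$ we have $\sqrt{s\tau}\le Cn^{-1/2}v^{2k-\beta}$. The sum of these terms over dyadic frequencies up to $\bar v$ is at most

$$Cn^{-1/2}(1+\bar v^{\,2k-\beta+1/4})=Cn^{-1/2}+C\big[\sigma(\bar v)\bar v^{-2(\beta-k)}\big]^{1/2}\le CZ.$$

Applying Lemma 1 with $p(z)=z$ and (2.2) to each block below $M$, we see that $\tilde\theta_M$ has standard deviation at most $CZ$. The omitted tail $\sum_{j>v_J}y_j^2$ is also at most $CZ$.

Finally, use the second bound in (2.10) when $v_i<u$ and the first when $v_i\ge u$. Since $r_i\le C\ln n$ and $\sum_{i<J}A_ir_i^2\le C\Gamma M^{-2(\alpha-k)}$,

$$\sum_i\Delta_i\le C\big[\Gamma D^{-2}M^{-2(\alpha-k)}+\psi_n(\beta)+Z\big].$$

Combining this with (2.11) gives (2.8). ∎

The two terms in the minimum in (2.8) reappear in the following lower bound.

**PROPOSITION 2.** *Let $k<\alpha\le\beta$. There are constants $c_0,c>0$ such that, if $\hat\theta\in\mathscr U(D)$ and $\operatorname{Var}_{f_0}\hat\theta\le c_0\sigma^2(v)$ for an integer $v\ge1$, then*

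$$R(\hat\theta,\beta)\ge c\min\Big\{\frac{v^{-2(\alpha-k)}}{D^2},\ \frac{v^{-2(\beta-k)}}{\ln^2[2R(\hat\theta,\alpha)/R(\hat\theta,\beta)]}\Big\}.\tag{2.12}$$

An estimator with small variance at $f_0$ must therefore ignore weak signals at frequency $v$. How quickly it can begin to respond to stronger ones is limited by its degree and by the largest signal for which its risk is controlled. Even a bound $R(\hat\theta,\alpha)\le n^C$ counts as such control.

PROOF. Take a smooth $h$ supported in $(0,1)$ with $\int h=0$ and $\int h^2=1$, and put $c_h=\int(h^{(k)})^2$. For $\bar a\in\{-1,1\}^v$ let

$$f_{\bar a,t}(x)=1+t\sum_{i=0}^{v-1}a_ih(vx-i).$$

Then $\theta_k(f_{\bar a,t})=\delta(k)+\mu$, where $\mu=c_ht^2v^{2k}$. For a small constant $c_2$, this density belongs to $\mathscr L(\alpha)$ if $\mu\le A:=c_2v^{-2(\alpha-k)}$, and to $\mathscr L(\beta)$ if $\mu\le A':=c_2v^{-2(\beta-k)}$.

Let $b(\mu)$ be the bias of $\hat\theta$ averaged over $\bar a$. The expectation of $\hat\theta$ is a polynomial of degree at most $D$ in $t$, and its average over $\bar a$ is even. Hence $b$ is a polynomial of degree at most $D/2$ in $\mu$. Write $R_\alpha$ and $R_\beta$ for the two risks in (2.12). Then $|b|\le R_\alpha$ on $[0,A]$ and $|b|\le R_\beta$ on $[0,A']$.

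Let $\bar f$ be the average over $\bar a$ of the joint densities of the sample. The coefficient of $t^2$ in $\bar f$ is

$$\sum_{l<l'}\sum_{i=0}^{v-1}h(vX_l-i)h(vX_{l'}-i).$$

Under $f_0$ it has mean zero and variance $\binom n2/v$. By the Cauchy–Schwarz inequality,

$$|b'(0)+1|\le\frac{(\operatorname{Var}_{f_0}\hat\theta)^{1/2}}{\sqrt2\,c_h\sigma(v)}\le\frac12\qquad\text{if }c_0=c_h^2/2.\tag{2.13}$$

Now put $q=\lceil\sqrt{A/A'}\,\ln(2R_\alpha/R_\beta)\rceil$ and

$$W(\mu)=\frac{T_q(1+2(A'-\mu)/A)}{T_q(1+2A'/A)}.$$

The denominator is at least $\frac12\exp(q\sqrt{A'/A})\ge R_\alpha/R_\beta$. Thus $W(0)=1$, $|W|\le1$ on $[0,A']$, and $|W|\le R_\beta/R_\alpha$ on $[A',A]$.

The polynomial $(b-b(0))W$ is therefore bounded by $2R_\beta$ on all of $[0,A]$. Its degree is at most $D/2+q$, and its derivative at zero is $b'(0)$. Markov's inequality and (2.13) give

$$\tfrac12\le4(D/2+q)^2R_\beta/A,$$

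which implies (2.12). ∎

We can now answer the question of the Introduction.

**THEOREM 1.** *Let $k\le\alpha<\beta_k$ and $2\le D_n\le n$. There are estimators $\hat\theta_n\in\mathscr U(D_n)$ that satisfy (1.1) for every $\beta>\beta_k$ and (1.2) for every $\alpha<\beta<\beta_k$ if and only if (1.3) holds.*

PROOF. Assume (1.3), and use $\hat\theta_{M,D_n}$ with $M=\lfloor n^{1/(4k+1)}/\ln n\rfloor$ for large $n$. For $\beta>\beta_k$, Efromovich and Low (1996a) showed that $\tilde\theta_M$ satisfies (1.1). The right side of (2.9) is $o(n^{-1/2})$, so $\hat\theta_{M,D_n}$ satisfies (1.1) too. Also, (1.3) implies

$$\Gamma D_n^{-2}M^{-2(\alpha-k)}\le n^{-1/2+o(1)}.$$

For each fixed $\beta<\beta_k$ this is $o(\psi_n(\beta))$, so (2.8) gives (1.2).

Conversely, (1.1) implies $\operatorname{Var}_{f_0}\hat\theta_n\le C/n$. Proposition 2 then applies with $v\asymp n^{1/(4k+1)}$ and any pair $\alpha'<\beta$ in $(\alpha,\beta_k)$. By (1.2),

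$$R(\hat\theta_n,\beta)\ln^2[2R(\hat\theta_n,\alpha')/R(\hat\theta_n,\beta)]=O(\psi_n(\beta)\ln^2n).$$

This is $o(v^{-2(\beta-k)})$ because $\beta<\beta_k$. Hence for large $n$ the minimum in (2.12) is its first term, and

$$D_n^2\ge c\,n^{-2(\alpha'-k)/(4k+1)}/\psi_n(\beta).$$

Take logarithms and lower limits, and then let $\alpha'\downarrow\alpha$ and $\beta\uparrow\beta_k$. ∎

When only two classes are involved, the bounds agree up to constants for every degree.

**THEOREM 2.** *Let $k<\alpha<\beta_k\le\gamma$, and let $C_1$ be a sufficiently large constant. For large $n$, uniformly over $2\le D\le n$,*

$$\inf\big\{R(\hat\theta,\alpha):\ \hat\theta\in\mathscr U(D),\ R(\hat\theta,\gamma)\le C_1n^{-1/2}\big\}\asymp D^{-2}n^{-2(\alpha-k)/(4k+1)}+\psi_n(\alpha).$$

PROOF. The upper bound is (2.8) with $M=\lceil n^{1/(4k+1)}\rceil$. The first term of the lower bound is (2.12) with $\beta=\alpha$ and $v\asymp n^{1/(4k+1)}$.

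The second term is the bound of Efromovich and Low (1996a), whose proof we recall. With $\bar a,\bar a'$ independent and uniformly distributed, and $|t|\le1$,

$$E_{f_0}\bar f^{\,2}=E(1+t^2\bar a\cdot\bar a'/v)^n\le\exp\{n^2t^4/(2v)\}.\tag{2.14}$$

Take $v=\lceil(n/\sqrt{\ln n})^{2/(4\alpha+1)}\rceil$ and $t=\varepsilon v^{-\alpha}$. Then $\mu\asymp\psi_n(\alpha)$, and the Cauchy–Schwarz inequality gives $|b(\mu)+\mu|\le C_1n^{-1/2+\varepsilon^4/4}$. For small $\varepsilon$ this is $o(\mu)$, so $R(\hat\theta,\alpha)\ge\mu/2$ for large $n$. ∎

The two terms in Theorem 2 balance at

$$D_n^*=\big[n^{-2(\alpha-k)/(4k+1)}/\psi_n(\alpha)\big]^{1/2}.$$

Apart from a logarithmic factor, $D_n^*$ is $n^{(3-x-2/x)/4}$, where $x=(4\alpha+1)/(4k+1)\in(1,2)$. The largest value of this exponent is $(3-2\sqrt2)/4\approx0.043$, for every $k$. Adaptation to two classes thus needs a much smaller degree than adaptation to the whole scale.

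**REMARK.** The kernels that achieve these bounds are necessarily very large. Suppose that $\hat\theta\in\mathscr U(D)$ has $E_{f_0}g^2\le n^C$ and $\operatorname{Var}_{f_0}\hat\theta\le C/n$. Then, for $k<\beta<\beta_k$ and large $n$,

$$R(\hat\theta,\beta)\ge c(\ln n)^{-2}\min\big\{n^{-2(\beta-k)/(4k+1)},\ D^{-4(\beta-k)/(4\beta+1)}\big\}.$$

So (1.2) then requires $D=n^{1-o(1)}$. In particular, Theorem 1 cannot be realized by averaging a bounded estimator over small subsamples.

To prove the bound, take $v=\lceil C\max\{n^{1/(4k+1)},D^{2/(4\beta+1)}\}\rceil$ in the proof of Proposition 2. The coefficients of the powers of $t$ in the mixture density of $D$ observations are orthogonal under $f_0$. By (2.14), with $D$ in place of $n$, this density has bounded norm at $\mu=2A'$. Hence the coefficient of $\mu^l$ in $b$ is at most $n^C(2A')^{-l}$ in absolute value for $l\ge2$. On $[0,A']$, the polynomial $b$ is therefore within $A'/n$ of its Taylor polynomial of degree $\lceil C\ln n\rceil$. Markov's inequality and (2.13), applied to that Taylor polynomial, give the bound.

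## 3. Exact constant.

Fix $k<\alpha<\beta_k$ and $L,V>0$, and put $\nu=2(\alpha-k)$. Let $\mathscr S$ be the Sobolev class of densities $f\le2$ with $\sum_j\lambda_j^\nu y_j^2\le L$. Define

$$R_n^*(D)=\inf\Big\{\sup_{f\in\mathscr S}\|\hat\theta-\theta_k(f)\|_2:\ \hat\theta\in\mathscr U(D),\ nE_{f_0}(\hat\theta-\theta_k(f_0))^2\le V\Big\},$$

$$\Lambda=\Big[\frac{\pi(4k+1)(2\alpha+2k+1)(4\alpha+1)}{16(\alpha-k)^2}\,nV\Big]^{1/(4k+1)}.$$

**THEOREM 3.** *If $2\le D_n=o(D_n^*)$ and $d=\lfloor D_n/2\rfloor$, then*

$$R_n^*(D_n)=(1+o(1))\,\kappa_d\,L\Lambda^{-\nu},\qquad \kappa_d=\frac1d\tan\frac\pi{4d}.$$

The value $\kappa_1=1$ corresponds to quadratic rules. Degree three gains nothing to first order, degree four multiplies the risk by $(\sqrt2-1)/2$, and $\kappa_d\sim\pi/D_n^2$ as $D_n\to\infty$.

PROOF. We use a classical extremal polynomial,

$$P_d(x)=T_d\big(-\cos\tfrac\pi{2d}+(1+\cos\tfrac\pi{2d})x\big).$$

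It satisfies $P_d(0)=0$, $|P_d'(0)|=1/\kappa_d$ and $|P_d|\le1$ on $[0,1]$. It takes the values $\pm1$ alternately at $d$ points of $(0,1]$. Consequently, every polynomial $P$ of degree at most $d$ satisfies

$$\max_{[0,A]}|P-P(0)|\ge\kappa_dA|P'(0)|.\tag{3.1}$$

Indeed, a counterexample could be rescaled to $[0,1]$ so that it has the same value and derivative at zero as $P_d$ and modulus less than one. The difference from $P_d$, divided by $x^2$, would then have degree at most $d-2$ and at least $d-1$ sign changes. For $d=1$, (3.1) is immediate.

Next define

$$\Phi(x)=\frac2n\sum_j\lambda_j^{4k}\big(1-(\lambda_j/x)^\nu\big)_+^2.$$

Comparison with an integral shows that $\Phi(x)\sim V(x/\Lambda)^{4k+1}$ as $x\to\infty$. The assumption on $D_n$ gives

$$n^{-1/2}\ll\psi_n(\alpha)\ll\kappa_d\Lambda^{-\nu}.\tag{3.2}$$

For the lower bound, let $\hat\theta$ satisfy the constraint and have maximal risk $R$ over $\mathscr S$. For all $j$ beyond a fixed index, the densities $1\pm t\varphi_j$ belong to $\mathscr S$ when $\mu=\lambda_j^{2k}t^2\le L\lambda_j^{-\nu}$. Their average bias is a polynomial $b_j(\mu)$ of degree at most $d$. It satisfies $|b_j(0)|\le\sqrt{V/n}$ and $b_j'(0)=q_j-1$, where

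$$q_j\lambda_j^{2k}=E_{f_0}\Big[\hat\theta\sum_{l<l'}\varphi_j(X_l)\varphi_j(X_{l'})\Big].$$

Bessel's inequality gives $(2/n)\sum_jq_j^2\lambda_j^{4k}\le V$.

Define $x$ by $R+\sqrt{V/n}=\kappa_dLx^{-\nu}$. By (3.1), $q_j\ge1-(\lambda_j/x)^\nu$ for all $j$ beyond the fixed index. Hence $\Phi(x)\le V+O(1/n)$, so $x\le(1+o(1))\Lambda$. The lower bound follows from (3.2).

For the upper bound, fix a small $\varepsilon>0$ and put $x=(1-\varepsilon)\Lambda$. We use weights of the form found by Donoho and Nussbaum (1990), $q_j=(1-(\lambda_j/x)^\nu)_+$. Take the blocks of Section 2 with $M=\lceil n^{1/(4k+1)}\rceil$. The proof of Proposition 1 used only $f\le2$ and (2.1), so it applies to $\mathscr S$ with a suitable $C_\alpha$.

Let $i_0$ be a large constant, so that in particular $q_j=0$ for $j>M':=v_{i_0}$. Put

$$\tau=\sum_{j\le M'}(1-q_j)y_j^2,\qquad A=(1+\varepsilon)Lx^{-\nu},\qquad G(z)=\frac{AP_d(z/A)}{P_d'(0)},\qquad B=\frac A{d^2}.$$

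On $\mathscr S$ we have $\tau\le A/(1+\varepsilon)$. Moreover, $G(0)=0$, $G'(0)=1$, and $|G|\le\kappa_dA\le B$ on $[0,A]$. Consider

$$\hat\theta=\tilde\theta_{M'}-U[G(\tau)]+\sum_{i_0\le i<J}U[p_i(\tau_i)]\ \in\ \mathscr U(D_n).$$

Apply Lemma 1 to the vector $(\sqrt{1-q_j}\,y_j)_{j\le M'}$. Here $s\sqrt{M'}=O(n^{-1/2})=o(B)$. By (2.2) and (2.3), uniformly over $\mathscr S$,

$$\|U[G(\tau)]\|_2\le\kappa_dA\,\big\|e^{C\eta/\sqrt B}\big\|_2=(1+o(1))\kappa_dA .$$

As in the proof of Proposition 1, the remaining terms of $\hat\theta$ estimate $\theta_k(f)$ with error at most

$$CD_n^{-2}M^{-\nu}\sum_{i\ge i_0}r_i^22^{-i\nu}+O(\psi_n(\alpha)).$$

By (3.2), this is at most $\varepsilon\kappa_dA$ if $i_0$, and then $n$, are large enough.

It remains to check the constraint. Write

$$\hat\theta-\theta_k(f_0)=U\Big[\sum_jq_jy_j^2\Big]+U[\tau-G(\tau)]+\sum_{i_0\le i<J}U[p_i(\tau_i)].$$

Under $f_0$ the first term has second moment $\Phi(x)/(n-1)\sim(1-\varepsilon)^{4k+1}V/n$.

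For the second term, $z-G(z)$ has a double zero at the origin. By (2.3) and Schwarz's lemma,

$$|z-G(z)|\le C|z|^2B^{-1}\exp(C\sqrt{|z|/B}).$$

Lemma 1 and (2.2) show that this term has norm $O(1/(nB))=o(n^{-1/2})$.

By (2.10), the third term has norm at most $Cn^{-1/2}\sum_{i\ge i_0}2^{i(2k+1/2)}e^{-r_i}$. Thus the constraint holds for large $i_0$ and $n$. Letting $\varepsilon\to0$ completes the proof. ∎
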